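# Bounded Step-Size Growth Rules Out Acceleration of Gradient Methods with Two Fixed Convex Combinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu and Li recently proposed a primal-dual algorithm with two convex combinations and derived from it an adaptive proximal gradient method, NPGM. Its step size grows by at most a factor $\varphi$ per iteration and its proven rate is $O(1/N)$, whereas smooth convex minimization admits $O(1/N^2)$. We show that no step-size rule with this growth bound improves the order $1/N$. Fix the two combination parameters and $\varphi$, and let the first step be at most $\varphi/L$. For each $N$ we construct one $L$-smooth convex function, in high dimension, on which every such step sequence leaves an error $\Omega(1/N)$ throughout the convex hull of the iterates. No upper bound on the later steps is assumed, and they may be chosen with complete knowledge of the function. The result includes gradient descent and the golden ratio algorithm. Its constant is very small, but depends only polynomially on $\varphi$. We also show that the weights must be fixed for such a bound to hold. With prescribed, iteration-dependent convex combinations of past iterates, the rate $O(\log^4N/N^2)$ is attainable under every growth bound $\varphi>1$.

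**Keywords:** convex combination; adaptive step size; lower bound; gradient method; convergence rate

**MSC Classification:** 65K10, 65Y20, 90C25

## 1. Introduction

This paper is concerned with the problem
$$h^*=\min_{x\in\mathbb R^d}h(x),\tag{1}$$
where $h$ is convex and has an $L$-Lipschitz gradient. It is the basic case of the composite problem for which Liu, Liu and Li [1] designed NPGM. On (1), that method starts from $z_0=x_0$ and computes
$$
\begin{aligned}
z_n&=\tfrac{\psi-1}{\psi}x_{n-1}+\tfrac1\psi z_{n-1},\qquad x_n^{md}=ax_{n-1}+(1-a)z_n,\\
x_n&=x_n^{md}-\tau_{n-1}\nabla h(x_{n-1}).
\end{aligned}\tag{2}
$$
The step $\tau_n$ is the smallest of three numbers: $\varphi\tau_{n-1}$, a quantity computed from the local curvature, and a safeguard $\tau_{\max}$.

The linesearch algorithm NPDAL-n of [1] also reduces to (2) when (1) is written as a saddle-point problem with coupling $yh(x)$ and dual domain $\{1\}$. Its primal-dual gap is then $h(x)-h^*$, and [1, Theorem 2] bounds this gap by $O(1/N)$ at a weighted average of the iterates. We determine how far this rate can be improved by a better choice of steps.

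### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For a step sequence, put $S(s,n)=\sum_{s\le i<n}\tau_i$ and $S_n=S(0,n)$. Inequalities between vectors are componentwise, and $0^0=1$.

### 1.2. Related Work

For $a=0$, scheme (2) is the golden ratio iteration of Malitsky [2], also used by Chang, Yang and Zhang [3]. For $a=1$ it is gradient descent. The adaptive rules in [1, 2, 3] limit the ratio of consecutive steps, and so does the rule of Malitsky and Mishchenko [4] after its initialization.

Without that limit, step sizes alone can accelerate gradient descent. The silver schedule of Altschuler and Parrilo [5] has rate $O(N^{-\log_2(1+\sqrt2)})$; see also [6]. For predetermined schedules, Ma and Chen [7] proved a lower bound $\Omega(N^{-p})$ for every $p>\sqrt{2+\sqrt3}$, and Tsai et al. [8] obtained anytime lower bounds. By a theorem of Jeong and Hong, quoted in [9, Appendix A.1], the silver order is optimal for predetermined schedules. Adaptive rules can beat it [9], so a hard function that depends on the schedule does not settle the question for methods such as NPGM.

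Two known bounds do apply to adaptive rules. The first is the general bound $\Omega(1/N^2)$ [10], attained by Nesterov's method [11]. The second is the bound $\Omega(1/(\tau_{\max}N))$ given by a Huber function, as in [12]. It disappears as $\tau_{\max}\to\infty$, and this safeguard may be taken very large [3, Remark 3.1].

Finally, Li and Lan [13] reach $O(1/N^2)$ with two convex combinations and slowly growing steps. Their second combination has varying weights and determines where the gradient is evaluated. In (2), both combinations are fixed and only determine where the step starts.

### 1.3. Motivation and Contributions

A growth factor $\varphi$ appears to be a mild restriction, since a step of length $T/L$ can be reached in about $\log_\varphi T$ iterations. On quadratics it costs gradient descent at most a polylogarithmic factor (Remark 3). One might therefore expect that a better rule, helped by the averaging in (2), would accelerate NPGM. Our results are as follows.

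1. Let $\psi>1$, $a\in[0,1]$ and $\varphi\ge1$ be fixed. For each $N$, one function forces an error $\Omega(1/N)$ for all step sequences with $\tau_0\le\varphi/L$ and growth factor at most $\varphi$ (Theorem 1). The bound therefore covers adaptive, randomized and linesearch rules that obey these two conditions. It holds for the last iterate, the best iterate and every weighted average, and it does not involve $\tau_{\max}$. A constant step attains the same order. To our knowledge the result is new even for gradient descent.

2. If a step may start from an iteration-dependent convex combination of past iterates, then $O(\log^4N/N^2)$ is attainable for every $\varphi>1$ (Theorem 2). The method uses $L$ and the horizon, and always applies the gradient at the latest iterate.

The idea of letting long steps carry the iterate into new directions, so that overshoots multiply, comes from lower bounds for predetermined schedules such as [7]. We also use the classical smoothed maximum of shifted coordinates [10, 14]. Two further ingredients are needed here. The first is a way to detect a long step even though the averaging in (2) makes the trajectory move back and forth. The second is that bounded growth produces enough amplification to pay for guessing the schedule, so that all guesses fit into one function.

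### 1.4. Organization

Section 2 states the assumptions and two elementary lemmas. Section 3 constructs the hard function and proves the lower bound. Section 4 treats iteration-dependent weights, and Section 5 concludes.

## 2. Assumptions and Preliminaries

**Assumption 1.** The function $h$ is convex and $L$-smooth, and has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

**Assumption 2.** The parameters $\psi>1$, $a\in[0,1]$ and $\varphi\ge1$ do not change during the iteration. With $\tau_{-1}=0$, the steps satisfy
$$0\le\tau_n\le\varphi\max\{\tau_{n-1},1/L\},\qquad n\ge0.\tag{3}$$

Condition (3) is weaker than the growth bound of [1], because it permits a return to $\varphi/L$ at any time. Any given value of $L\tau_0$ is covered by enlarging $\varphi$.

We use the constants
$$\vartheta=\frac{\psi-1}{\psi},\qquad r=\frac a\psi,\qquad \kappa=\frac{\vartheta}{1-r},\qquad M=\Big\lfloor\frac{6\varphi}{\vartheta^2}\Big\rfloor+1,\qquad B=\frac{14\varphi}{\vartheta^2}.$$
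They satisfy
$$\vartheta\le\kappa\le1,\qquad \vartheta\le1-r,\qquad B\ge14,\qquad M\le B/2,\qquad 48\varphi M^2/\kappa^2\le B^3.\tag{4}$$

**Lemma 1.** Let $k_j=\kappa+(1-\kappa)r^{j-1}$ for $j\ge1$, so that $\kappa\le k_j\le1$. The iterates of (2) satisfy
$$x_n=x_0-\sum_{i<n}k_{n-i}\tau_i\nabla h(x_i).$$

*Proof.* Put $d_n=x_n-z_n$. Then $d_0=0$, $d_n=rd_{n-1}-\tau_{n-1}\nabla h(x_{n-1})$ and $z_{n+1}=z_n+\vartheta d_n$. With $j=n-i$, the coefficient of $-\tau_i\nabla h(x_i)$ in $x_n=d_n+z_n$ is therefore $r^{j-1}+\vartheta(1-r^{j-1})/(1-r)=k_j$. ∎

For $c>0$ and $v\in\mathbb R^m$, define
$$H_c(v)=\max\Big\{\langle\lambda,v\rangle-\tfrac12\|\lambda\|^2:\ \lambda\ge0,\ \textstyle\sum_l\lambda_l\le c\Big\}.$$
This function is nonnegative, convex and $1$-smooth. Its gradient is the maximizer, which is the projection of $v$ onto the constraint set.

**Lemma 2.** Let $\lambda=\nabla H_c(v)$.

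(i) If $v\le0$, then $\lambda=0$ and $H_c(v)=0$.

(ii) If $v_l\ge c$ for some $l$, then $\sum_i\lambda_i=c$ and $H_c(v)\ge cv_l/2$.

(iii) If $\lambda_j>0$, then $v_j>v_l-c$ for all $l$.

*Proof.* The optimality conditions give $\lambda_l=(v_l-\beta)_+$ for some $\beta\ge0$ with $\beta(c-\sum_l\lambda_l)=0$. This yields (i) and the first part of (ii). Testing with $c$ times the $l$-th unit vector gives $H_c(v)\ge cv_l-c^2/2\ge cv_l/2$. In (iii), we have $v_j>\beta$ and $v_l\le\beta+c$. ∎

## 3. The Hard Function and the Lower Bound

Until the proof of Theorem 1 is complete, we take $L=4$ and $x_0=0$. Condition (3) then implies $\tau_n\le\varphi\max\{\tau_{n-1},1\}$. In particular,
$$\tau_n>\varphi\quad\Longrightarrow\quad n\ge1\ \text{ and }\ \tau_{n-1}\ge\tau_n/\varphi.\tag{5}$$

A *block* has its own variables $y\in\mathbb R^m$ and a scalar input $\xi$. Its parameters are a coupling $\varepsilon>0$ with $\varepsilon^2m\le1$, a threshold $w\ge0$, a capacity $c>0$, and an index $j$. Its *output* is $y_j$, and its value is
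$$H_c(v),\qquad v_l=\varepsilon\xi-w-(l-1)c-y_l,\quad l=1,\dots,m.$$
The block with $m=\varepsilon=1$ is called the *gate* $(w,c)$.

A *chain* is a finite list of blocks. The input of the first block is a constant $\sigma>0$, called the *seed*. The input of each later block is the output of its predecessor. The function of the chain is the sum of the values of its blocks.

### 3.1. Fundamental Properties of Chains

**Lemma 3.** The function of a chain with $K$ blocks is nonnegative, convex and $4$-smooth. It vanishes at a point of norm at most $\sigma\sqrt K$.

*Proof.* The vectors $v$ depend affinely on the variables. Since $\varepsilon^2m\le1$ in every block, the linear part of this map has norm at most $2$. This gives the first claim. For the second, set $y=\varepsilon\xi(1,\dots,1)$ in each block in turn. Then $0\le\xi\le\sigma$, $\|y\|\le\sigma$ and $v\le0$ in every block. ∎

Fix a step sequence satisfying (3), and run (2) on a chain. For a given block, write $\lambda(n)=\nabla H_c(v(n))$, where $v(n)$ is evaluated at $x_n$. By Lemma 1, the block contributes
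$$\sum_{i<n}k_{n-i}\tau_i\lambda_l(i)\tag{6}$$
to its own coordinate $y_l(n)$. To the output coordinate of its predecessor it contributes $-\varepsilon$ times the sum of (6) over $l$. There are no other contributions.

For the last block, put $\Lambda(n)=\sum_{i<n}\tau_i\lambda_j(i)$. The chain is *$A$-charged at time $s\ge1$* if
$$\Lambda(s-1)\le A\qquad\text{and}\qquad\kappa\Lambda(s)\ge2A.$$
Its output is then at most $A$ before time $s$, and at least $2A$ from time $s$ on. By convention, the empty chain with seed $2A$ is $A$-charged at time $0$.

**Lemma 4.** Suppose that a chain is $A$-charged at time $s$. Append the gate $(A,c)$, followed by any further blocks. In the extended chain, this gate satisfies

- $\lambda(n)=0$ for $n<s$;
- $\lambda(n)=c$ for all $n\ge s$ with $c(1+2S(s,n))\le A$.

*Proof.* Before time $s$, the output of the original chain is at most $A$. By induction and Lemma 2(i), all new blocks have zero variables and $\lambda=0$ at those times. Hence the old blocks have the same $\lambda(i)$ as before for $i<s$.

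Let $n\ge s$. By (6), the input of the gate is at least $2A-cS(s,n)$, and its own variable is at most $cS(s,n)$. Thus $v(n)\ge A-2cS(s,n)$, and Lemma 2(ii) applies. ∎

The next lemma is the key step. It increases the charge at the next long step, using only a coarse description of the steps in between.

**Lemma 5.** Let $T\ge B^3$, and suppose that a chain is $A$-charged at time $s$. Suppose that $n\ge s$ is the first index from $s$ on with $\tau_n\ge T$.

(i) If $n=s$, appending the gate $(A,A)$ gives a chain that is $(\kappa TA/2)$-charged at time $n+1$.

(ii) If $n>s$, put
$$G=\Big\lceil\frac{S(s,n)}T\Big\rceil,\qquad \delta=\frac A{3GT},\qquad J=\frac{\kappa T}{4\varphi},\qquad \varepsilon=\frac1{\sqrt T},\qquad c=\frac{\varepsilon\delta J}{2M}.$$
There are integers $1\le q\le BG$ and $1\le j\le M$ with the following property. Append the gate $(A,\delta)$, and then a block with $M$ variables, coupling $\varepsilon$, threshold $\varepsilon\delta qJ$, capacity $c$ and output index $j$. The resulting chain is $A'$-charged at time $n+1$, where
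$$A'=\frac{\kappa Tc}{2M}=\frac{\kappa^2\sqrt T}{48\varphi M^2G}\,A\ \ge\ \frac{\sqrt T}{B^3G}\,A.$$

*Proof.* (i) By Lemma 4, the new gate has $\Lambda(s)=0$ and $\Lambda(s+1)=\tau_sA\ge TA$.

(ii) The last block is admissible because $M\le T$. Since $\delta(1+2GT)\le A$, Lemma 4 shows that the gate has $\lambda(i)=0$ for $i<s$ and $\lambda(i)=\delta$ for $s\le i\le n$. Put
$$p_i=\sum_{s\le l<i}k_{i-l}\tau_l,$$
so that $p_i=0$ for $i\le s$. By (6), the variables of the last block satisfy $y(i)\ge0$, and
$$v_l(i)=\varepsilon\delta(p_i-qJ)-\varepsilon^2\sum_{l'}y_{l'}(i)-(l-1)c-y_l(i),\qquad i\le n.\tag{7}$$
By (5), $\kappa\tau_{n-1}\ge4J$, and hence $4J\le p_n\le GT$. Choose $q=\lfloor p_n/J\rfloor-1$. Then $1\le q\le4\varphi G/\kappa\le BG$ and
$$p_n-2J<qJ\le p_n-J.\tag{8}$$

*Step 1: the threshold is exceeded fewer than $M$ times before time $n$.* Let $I=\{i<n:p_i>qJ\}$. All its elements exceed $s$. For $s\le i\le n$, write
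$$p_i=\kappa S(s,i)+e_i,\qquad e_i=(1-\kappa)\sum_{s\le l<i}r^{i-1-l}\tau_l.$$
The steps $\tau_s,\dots,\tau_{n-1}$ are smaller than $T$, so $0\le e_i\le T/(1-r)$. Also $e_{i+1}\le re_i+\tau_i$.

For $i\in I$, (8) and $\kappa S(i,n)\ge\kappa\tau_{n-1}\ge4J$ give
$$e_i>\kappa S(i,n)-2J\ge\tfrac12\kappa S(i,n)\ge2J.$$
If $I\ne\emptyset$ and $i_0=\min I$, it follows that $S(i_0,n)\le2T/\vartheta$. Summing the recursion for $e_i$, we obtain
$$2J(1-r)|I|\le(1-r)\sum_{i_0\le i<n}e_i\le e_{i_0}+S(i_0,n)\le\frac{3T}\vartheta.$$
Since $2J(1-r)=\vartheta T/(2\varphi)$, this gives $|I|\le6\varphi/\vartheta^2<M$.

*Step 2: some coordinate is still zero at time $n$.* By (7) and Lemma 2(i), the last block has $\lambda(i)=0$ for all $i<n$ outside $I$. Call a coordinate $l$ *unused* at time $i$ if $\lambda_l$ has vanished at all earlier times. An unused coordinate has $y_l(i)=0$.

If $l<l'$ are both unused, then $v_{l'}(i)\le v_l(i)-c$, so $\lambda_{l'}(i)=0$ by Lemma 2(iii). Each time in $I$ therefore uses at most one new coordinate. By Step 1, some coordinate $l_0$ is unused at time $n$.

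*Step 3: the long step produces a jump.* We have $\sum_ly_l(n)\le|I|Tc\le MTc$. By (7) and (8),
$$v_{l_0}(n)\ge\varepsilon\delta J-Mc-(M-1)c=c.$$
Lemma 2(ii) now provides an index $j$ with $\lambda_j(n)\ge c/M$. We take it as the output index, which does not affect the trajectory because no block follows.

Comparing $j$ with $l_0$ in Lemma 2(iii) gives $y_j(n)<Mc$. Since $y_j(n)\ge\kappa\Lambda(n)$, and $T\ge2M^2/\kappa^2$ by (4), we conclude that
$$\Lambda(n)\le\frac{Mc}\kappa\le A',\qquad \kappa\Lambda(n+1)\ge\frac{\kappa Tc}M=2A'.$$
The lower bound on $A'$ follows from (4). ∎

### 3.2. One Function for All Step Sequences

Given $A$ and $T$, the blocks in Lemma 5 and the new charge are determined by one *letter*. In case (i) the letter is a symbol $\ast$, to which we assign $G=1$. In case (ii) it is the triple $(G,q,j)$.

Give each letter the weight $\pi=1/(2BG^2)$. There are at most $B^2G/2$ triples for each $G$, so
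$$\sum_{\text{letters}}\pi^2\le\frac1{4B^2}+\frac18\sum_{G\ge1}\frac1{G^3}\le\frac14.\tag{9}$$
In both cases of Lemma 5, the new charge $A'$ satisfies
$$\pi\,\frac{A'}A\ge\frac{\sqrt T}{2B^4G^3}.\tag{10}$$

Fix $N$. A *word* consists of integers $t,u$ with $320\le t\le u\le2N$ and a list of $\nu\le N$ letters, each with $G\le N$. We associate a chain with every word:

1. Set $T=B^t$ and $X=B^u$. Start from the empty chain with seed $2A_0$, where $A_0=\pi_1\cdots\pi_\nu/(tu)$, and set $A=A_0$.
2. For each letter in turn, append the blocks that it determines, and update $A$ by the formula in Lemma 5.
3. With the final value of $A$, append the gate $(A,A/(3X))$ and then the gate $(0,1)$.

We add one more chain, the *slow chain*. It has seed $1$ and consists of the single gate $(0,c_N)$, where $c_N=1/(2B^{343}N)$.

Let $h_N$ be the sum of the functions of these finitely many chains, on disjoint sets of variables. It does not depend on the steps. By Lemma 3, $h_N$ is convex and $4$-smooth, with minimum $0$. A word with $\nu$ letters has at most $2\nu+2$ blocks. By (9), $h_N$ therefore has a minimizer with
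$$\|x^*\|^2\le1+4\Big(\sum_{t\ge320}t^{-2}\Big)^2\sum_{\nu\ge0}(2\nu+2)4^{-\nu}\le2.\tag{11}$$
Once the steps are given, the chains evolve independently under (2).

**Lemma 6.** Run (2) on $h_N$ with steps satisfying (3). Let $\bar x=\sum_{n=0}^N\mu_nx_n$ be a convex combination, and put $E=\sum_n\mu_nS_n$. If $E\ge B^{343}N$, then the last gate of the chain of some word has $v\ge1$ at $\bar x$.

*Proof.* *Step 1: choice of $X$.* Put $P(X)=\sum_{n:S_n\ge X}\mu_n$. Let $X_0$ be the largest power of $B$ with $2X_0<E$. Summing over powers of $B$, we have
$$E\le X_0+\sum_{X\ge X_0}BX\,P(X).$$
If $P(X)<X^{-2}$ for all these $X$, then $E\le X_0+2B/X_0\le2X_0$, a contradiction. Hence some $X=B^u\ge X_0$ satisfies
$$P(X)\ge X^{-2},\qquad E\le2BX,\qquad X\ge B^{341}N.\tag{12}$$
Moreover $X\le S_N\le N\varphi^N\le B^{2N}$, so $u\le2N$.

Let $n_1<N$ be the last index with $S_{n_1}\le X/2$, and put $S=S_{n_1}$. Then $X/2<S+\tau_{n_1}\le S+\varphi\max\{S,1\}$, which gives
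$$B^{340}N\le X/B\le S\le X/2.$$

*Step 2: choice of $T$.* Let $\nu_b$ be the number of indices $i<n_1$ with $\tau_i\ge B^b$. Then
$$S\le NB^{339}+\sum_{b\ge339}B^{b+1}\nu_b.$$
Since $NB^{339}\le S/14$ and $\sum_{b\ge339}b^{-2}<1/2$, some $b\ge339$ satisfies $\nu_b\ge S/(b^2B^{b+1})>0$. In particular $B^b\le S$, so $b\le u$.

Put $t=b-19$, $T=B^t$ and $\nu=\nu_t$. By (5), a step of size at least $B^b$ is immediately preceded by $19$ steps of size at least $T$. Therefore
$$\nu\ge20,\qquad \frac S{\nu T}\le b^2B^{20}.\tag{13}$$
For $t\ge320$ we have $66+6\log_{14}(t+19)\le t/4$, and thus
$$(b^2B^{22})^3\le T^{1/4}.\tag{14}$$

*Step 3: choice of the letters.* Starting at time $0$, apply Lemma 5 successively to the $\nu$ steps of size at least $T$ that occur before time $n_1$. Multiplying the seed by a positive number multiplies all thresholds, capacities and iterates by that number. The letters obtained are therefore valid for every seed, and we use the seed prescribed for them above. Together with $t$ and $u$ they form a word. Before its last two gates are appended, its chain is $A$-charged at some time $s\le n_1$.

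The intervals used in these applications are disjoint. By (13), the arithmetic mean of the numbers $G$ is at most $1+S/(\nu T)\le2b^2B^{20}$. Now (10), the inequality of arithmetic and geometric means, and (14) give
$$A\ge\frac1{u^2}\Big(\frac{\sqrt T}{16\,b^6B^{64}}\Big)^\nu\ge\frac{T^{\nu/4}}{u^2}.$$
On the other hand, (13), (14) and $\nu\le2^\nu\le T^{\nu/120}$ give
$$X\le BS\le\nu T^{13/12}\le T^{\nu/120+13/12}\le T^{\nu/16},$$
where the last inequality uses $\nu\ge20$. Hence $A\ge X^4/u^2$.

*Step 4: the last two gates.* By Lemma 4, the gate $(A,A/(3X))$ has $\lambda(i)=A/(3X)$ whenever $i\ge s$ and $S(s,i)\le X$. If $S_n\ge X$, then $S(s,n)\ge X/2$, so this gate satisfies $\sum_{i<n}\tau_i\lambda(i)\ge A/6$.

The last gate has capacity $1$. By (6), it satisfies $v(n)\ge-2S_n$ for every $n$, and $v(n)\ge\kappa A/6-2S_n$ whenever $S_n\ge X$. Since $v$ is affine in $x$, (12) shows that at $\bar x$
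$$v\ge\frac{\kappa A}6P(X)-2E\ge\frac{\kappa X^2}{6u^2}-4BX\ge1.$$
The last inequality holds because $\kappa\ge1/B$ and $X=B^u$ with $u\ge320$. ∎

### 3.3. The Lower Bound and Its Sharpness

**Theorem 1 (Lower bound).** Let $\psi>1$, $a\in[0,1]$, $\varphi\ge1$, $L,R>0$ and $N\ge1$. Put $B=14\varphi\psi^2/(\psi-1)^2$. There are a dimension $d$, a function $h:\mathbb R^d\to\mathbb R$ and a point $x_0$ satisfying Assumption 1 with the following property. For every step sequence satisfying (3), the iterates of (2) obey
$$h(\bar x)-h^*\ge\frac{LR^2}{B^{345}N}\qquad\text{and}\qquad\|\nabla h(\bar x)\|\ge\frac{LR}{B^{345}N}$$
at every point $\bar x\in\operatorname{conv}\{x_0,\dots,x_N\}$.

*Proof.* First let $L=4$, $R=\sqrt2$, $x_0=0$ and $h=h_N$. Assumption 1 holds by (11). Define $E$ as in Lemma 6.

If $E<B^{343}N$, then the variable of the slow chain is at most $c_NE\le1/2$ at $\bar x$. Its gate thus has $v\ge1/2\ge c_N$. By Lemma 2(ii), $h(\bar x)\ge c_N/4$, and the partial derivative in this variable equals $-c_N$.

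If $E\ge B^{343}N$, then Lemmas 6 and 2(ii) give $h(\bar x)\ge1/2$ and a partial derivative equal to $-1$.

Since $B^2\ge196$, both bounds hold in either case. For general $L$ and $R$, take $h(x)=(LR^2/8)\,h_N(\sqrt2\,x/R)$. A step $\tau$ on $h$ corresponds to the step $L\tau/4$ on $h_N$, so (3) is preserved. ∎

We have not optimized the exponent $345$. The theorem determines the order in $N$, and it exceeds the classical bound $\Omega(1/N^2)$ only for extremely large $N$.

**Remark 1 (The order $1/N$ is attained).** Take $\tau_n\equiv\tau=1/(4L)$, and put
$$V_n=a\|x_n-x^*\|^2+\tfrac{1-a}\vartheta\|z_{n+1}-x^*\|^2.$$
With $d_n=x_n-z_n$, expanding squares gives
$$-2\tau\langle\nabla h(x_{n-1}),x_n-x^*\rangle=V_n-V_{n-1}+a\|x_n-x_{n-1}\|^2+(1-a)(2-\vartheta)\|d_n\|^2.$$
Convexity and smoothness give
$$h(x_n)-h^*\le\langle\nabla h(x_{n-1}),x_n-x^*\rangle+\tfrac L2\|x_n-x_{n-1}\|^2.$$
Finally, $x_n-x_{n-1}=d_n-d_{n-1}/\psi$ implies $\sum_{n=1}^N\|x_n-x_{n-1}\|^2\le4\sum_{n=1}^N\|d_n\|^2$. Summing, we find that the mean of $x_1,\dots,x_N$ has error at most $2LR^2/(\vartheta N)$. The optimal worst-case order under Assumption 2 is therefore exactly $1/N$.

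**Remark 2 (A power of $\varphi$ is necessary).** Let $a=1$ and $\rho=1+\sqrt2$. The silver schedule of length $2^k-1$ has steps at most $\rho^k/L$. By [6], its final point $x^+$, computed from any point $x$, satisfies
$$2(\rho^k-1)(h(x^+)-h^*)+L\|x^+-x^*\|^2\le L\|x-x^*\|^2.$$
For $N\ge\varphi\ge\rho$, repeat the longest such schedule with $\rho^k\le\varphi$ and sum these inequalities. The best endpoint has error $O(\varphi^{-\alpha}LR^2/N)$, where $\alpha=1-\log_\rho2>0.21$. Together with Theorem 1, this shows that as $N\to\infty$ the largest worst-case speedup of gradient descent under (3) is $\varphi^{\Theta(1)}$ for large $\varphi$.

**Remark 3 (Quadratics do not suffice).** Let $a=L=1$, $\varphi>1$ and $0<\mu<1/2$, and let $h$ be quadratic. Raise the step geometrically from $1$ to $1/\mu$. Then apply the $n$ Chebyshev steps for $[\mu,1]$ [15] in decreasing order. This schedule satisfies (3).

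Its residual polynomial is bounded by $1$ on $[0,\mu]$, and by $2\exp(C_\varphi\log^2(1/\mu)-n\sqrt\mu)$ on $[\mu,1]$. The error is thus at most $\mu R^2/2$ after $O(\mu^{-1/2}\log^2(1/\mu))$ iterations.

## 4. An Accelerated Algorithm with Variable Convex Combinations

We now keep the growth bound, in its strict form, and release the weights. Consider methods of the form
$$x_{n+1}=x_{n+1}^{md}-\tau_n\nabla h(x_n),\qquad x_{n+1}^{md}\in\operatorname{conv}\{x_0,\dots,x_n\},\tag{15}$$
with $0<\tau_0\le1/L$ and $0<\tau_n\le\varphi\tau_{n-1}$. We call $x_{n+1}^{md}$ the *center*. The notation below is independent of Section 3.

The lower bound exploits the fact that the iterate must travel while the step grows. Variable weights avoid this. Let $p^*=\operatorname{Prox}_{Th}(x_0)$, that is,
$$x_0=p^*+T\nabla h(p^*).\tag{16}$$
For every $t\in[0,T]$,
$$\big(1-\tfrac tT\big)p^*+\tfrac tTx_0-t\nabla h(p^*)=p^*.$$
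So the iterate can wait at $p^*$ while the step grows, and the resulting long step can then be spent on one iteration of Nesterov's method.

### 4.1. The Proposed Algorithm

By scaling, let $L=1$.

**Algorithm 1.**

*Initialization.* Choose $K\ge2$ and $\eta\in(0,1)$, and put $T=2(K+1)$. Let $\ell$ be the least integer with $(T/2)\varphi^{-\ell}\le\eta$, and put $t_j=(T/2)\varphi^{j-\ell}$ for $0\le j\le\ell$. Perform $\lceil T\log(2/\eta)\rceil$ iterations of (15) with step $1$ and center $(1-1/T)x_n+x_0/T$. Call the result $p$, and set $u_0=v_0=x_0$.

*Main iteration.* For $k=1,\dots,K$, put $\theta_k=2/(k+1)$ and $y_k=(1-\theta_k)u_{k-1}+\theta_kv_{k-1}$.

- Step 1. For $j=0,\dots,\ell-1$, perform (15) with step $t_j$ and center $(1-t_j/T)p+(t_j/T)x_0$.
- Step 2. Perform (15) with step $t_\ell=T/2$ and center $(y_k+x_0)/2$. Call the result $q_k$.
- Step 3. Perform (15) with step $k+1$ and center $v_{k-1}$. Call the result $v_k$, and set $u_k=(1-\theta_k)u_{k-1}+\theta_kv_k$.

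*Output.* $\bar x=(u_K+p)/2$.

All centers, and the output, are convex combinations of iterates with weights that do not depend on $h$. The growth bound holds because $t_0\le1$, $t_{j+1}=\varphi t_j$ and $k+1\le t_\ell$.

### 4.2. Convergence Rate

**Theorem 2 (Accelerated rate).** For each $\varphi>1$ there is a constant $C_\varphi$ with the following property. For every $K\ge2$, one can choose $\eta$, depending only on $K$ and $\varphi$, so that Algorithm 1 performs $N\le C_\varphi K\log^2K$ iterations and, under Assumption 1,
$$h(\bar x)-h^*\le\frac{10LR^2}{K^2}.$$
In particular, for fixed $\varphi$ the error is $O(LR^2\log^4N/N^2)$.

*Proof.* *Choice of $\eta$.* Put $\Pi=T^{1+\log_\varphi T}$, so that $\prod_j\max\{1,t_j\}\le\Pi$. We have $\ell\le1+\log_\varphi(T/\eta)$. Taking $\eta=\exp(-C\log^2T)$, with $C$ large in terms of $\varphi$, therefore ensures that
$$KT\,\Pi\,(\ell+5)\,\eta\le1.\tag{17}$$
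The number of iterations is $\lceil T\log(2/\eta)\rceil+K(\ell+2)=O(K\log^2K)$.

*The initialization.* The map $2\nabla h-\mathrm{Id}$ is nonexpansive. Hence $x\mapsto(1-1/T)x+x_0/T-\nabla h(x)$ is a contraction with factor $1-1/T$, and by (16) its fixed point is $p^*$. Since $\|p^*-x^*\|\le R$, we obtain $\|p-p^*\|\le\eta R$.

*Steps 1 and 2.* Let $e_j$ be the distance from $p^*$ of the iterate at which the step $t_j$ is taken. Suppose that $e_0\le5R$, which is true for $k=1$. By (16),
$$e_{j+1}\le\eta R+t_je_j\quad(j<\ell),\qquad \Big\|q_k-\frac{y_k+p^*}2\Big\|\le t_\ell e_\ell.$$
With $t_0\le\eta$ and (17), this gives
$$\Big\|q_k-\frac{y_k+p^*}2\Big\|\le\Pi(\ell+5)\eta R\le\frac R{KT}.\tag{18}$$

*Step 3.* We use the standard analysis of the inexact accelerated method [16]. The function $F(u)=h((u+p^*)/2)$ is convex and $\frac14$-smooth. It is minimized at $u^*=2x^*-p^*$, and $\|x_0-u^*\|\le2R$. By (18),
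$$\nabla F(y_k)=\tfrac{\theta_k}4(v_{k-1}-v_k)-\zeta_k,\qquad\|\zeta_k\|\le\frac R{2KT}.$$
For $u=(1-\theta_k)u_{k-1}+\theta_ku^*$, smoothness and convexity give
$$F(u_k)\le F(u)+\langle\nabla F(y_k),u_k-u\rangle+\tfrac18\|u_k-y_k\|^2.$$
Here $u_k-u=\theta_k(v_k-u^*)$ and $u_k-y_k=\theta_k(v_k-v_{k-1})$. Consequently,
$$
\begin{aligned}
F(u_k)-h^*\le{}&(1-\theta_k)(F(u_{k-1})-h^*)+\tfrac{\theta_k^2}8\big(\|v_{k-1}-u^*\|^2-\|v_k-u^*\|^2\big)\\
&+\theta_k\|\zeta_k\|\,\|v_k-u^*\|.
\end{aligned}
$$
Put $\Psi_0=\|x_0-u^*\|$ and, for $k\ge1$,
$$\Psi_k=\big(8\theta_k^{-2}(F(u_k)-h^*)+\|v_k-u^*\|^2\big)^{1/2}.$$
We have $\theta_1=1$ and $(1-\theta_k)\theta_k^{-2}\le\theta_{k-1}^{-2}$ for $k\ge2$. Hence
$$\Psi_k^2\le\Psi_{k-1}^2+4(k+1)\|\zeta_k\|\Psi_k,$$
and so $\Psi_k\le\Psi_{k-1}+R/K$.

By induction, $\Psi_k\le2R+kR/K\le3R$. This gives $\|v_k-p^*\|\le3R+2\|x^*-p^*\|\le5R$, which is the hypothesis on $e_0$ for the next cycle.

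*The output.* We have shown that $F(u_K)-h^*\le9R^2/(2K^2)$. A $1$-smooth convex function satisfies $h(x+d)-h^*\le2(h(x)-h^*)+\|d\|^2$. Apply this with $x=(u_K+p^*)/2$ and $d=(p-p^*)/2$, and use $\eta\le1/K$. ∎

## 5. Conclusion

With fixed combination weights, bounded step-size growth and a first step of order $1/L$, the optimal dimension-free rate of scheme (2) on smooth convex functions is $\Theta(1/N)$. The order proved in [1] cannot be improved by changing the curvature estimate, changing the linesearch test, or removing $\tau_{\max}$. With iteration-dependent convex combinations, the same growth bound permits the optimal rate up to a factor $\log^4N$.

Three questions remain open here: the exact power of $\varphi$ in Theorem 1, whether a logarithmic factor is necessary in Theorem 2, and whether acceleration under the growth bound is possible by varying only the two parameters $a$ and $\psi$ of (2).
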